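# UNEQUAL BUDGETS CAN DESTABILIZE PRICES AND REDUCE EVERY USER'S ACCURACY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When independent language-model providers sell divisible computation to one budget-constrained user at zero serving cost, equilibrium is known to have a simple form. Each provider sells a quantity maximizing $xf'(x)$, where $f$ is its negative log failure probability, and the budget has no effect on accuracy. We determine how far this extends to users who share a task distribution and differ only in their budget $B$. For two providers whose maxima are attained, and for every budget distribution with finite mean, the smallest achievable total gain from price deviations has worst-case value exactly $\min_b \mathbb E\min\{B,|B-b|\}$. Every nonconstant distribution therefore rules out pure equilibria in some market. Across distributions, the unavoidable gain can approach all spending. If $xf'(x)$ is single-peaked, the sharp bound is half of all spending. Budget neutrality fails as well. For every nonconstant distribution bounded away from zero and infinity, we construct a market whose equilibrium accuracy exceeds $1-\varepsilon$ at any common budget. Under the given distribution, its accuracy is below $\varepsilon$ for every user in every mixed equilibrium. All our constructions use models that eventually solve every task.

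## 1 INTRODUCTION

Repeated sampling with a verifier converts spending into accuracy (Brown et al., 2024; Schaeffer et al., 2025). The conversion depends on prices, which providers choose. Anonymous (2026) solves this pricing game for one buyer, independent providers, and zero serving costs. A pure equilibrium exists whenever each provider's curve $xf'(x)$ attains its maximum, and the buyer then purchases the maximizing quantities. A larger budget raises prices in proportion and leaves accuracy unchanged.

However, one posted price usually serves many buyers. A price that leads one buyer to the provider's preferred quantity leads a richer buyer past it and leaves a poorer buyer short of it. Anonymous (2026) leaves equilibrium analysis with heterogeneous buyers open. We study a mild form of heterogeneity, in which buyers have the same tasks, verifier, and objective and differ only in their budgets.

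Our main result is an exact limit on approximate equilibrium for every budget distribution. Add up what each provider could gain by changing its price, and express the sum as a share of all spending. With two providers, pricing for one well-chosen representative budget keeps this share at most

$$\rho=\min_{b>0}\frac{\mathbb E\min\{B,|B-b|\}}{\mathbb E B}. \tag{1}$$

For each distribution, we construct markets in which no price pair improves on $\rho$ by more than an arbitrarily small amount. Unequal budgets were known to prevent pure equilibria in particular data markets (Chaudhury et al., 2026a). Equation (1) gives the size of the obstruction in the inference game, with matching upper and lower bounds.

We make three contributions. First, we prove the bound (1) and evaluate its worst case for a given number or range of budgets. It follows that 2 is the best approximation factor valid for all two-provider markets. Second, we show that single-peaked curves reduce the worst total gain with two providers to exactly one half. The lower bound already holds with two budgets in the parametric family of Anonymous (2026). Third, we show that raising some budgets can reduce every buyer's equilibrium accuracy from nearly one to nearly zero, with no change to either model. In a suitable market, giving 1% of the buyers 1% more money is enough.

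## 2 Problem Formulation

**Failure Curves.** We use the provider model of Anonymous (2026). Computation $x$ from provider $j$ fails with probability $e^{-f_j(x)}$, independently across $m\ge2$ providers. With a perfect verifier, an allocation has accuracy $1-\exp(-\sum_j f_j(x_j))$.

A capability function $f_j$ is *admissible* if it meets two conditions. First, it is continuous on $[0,\infty)$ and twice continuously differentiable on $(0,\infty)$, with $f_j(0)=0$, $f_j'>0$, $f_j''<0$, and $f_j'(x)\to0$ as $x\to\infty$. Second,

$$H_j(x)=xf_j'(x)$$

attains a finite maximum $M_j$ at some $z_j>0$. All markets below have admissible curves. We call $H_j$ *single-peaked* if it is nondecreasing up to $z_j$ and nonincreasing afterwards.

Our upper bounds cover all admissible curves. Our constructions use *solvable latent-rate curves*, meaning that $f(x)=-\log\mathbb E e^{-\Lambda x}$ for a task-dependent success rate $\Lambda$ that is almost surely positive. One such family is

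$$f_{\alpha,\kappa,\tau}(x)=\frac{\alpha x}{\tau+x}+\kappa\log\Big(1+\frac x\tau\Big),\qquad \alpha>\kappa>0,\quad \tau>0. \tag{2}$$

Its members are admissible and single-peaked, with peak $(\alpha+\kappa)^2/(4\alpha)$ (Anonymous, 2026, Section 3.2).

**Buyers and Providers.** A unit mass of buyers has budgets distributed as a random variable $B>0$ with finite mean $\bar B$. Provider $j$ posts one unit price $p_j>0$ to all of them. Each buyer maximizes $\sum_j f_j(x_j)$ subject to $p\cdot x\le B$. Her demand is unique, is continuous in $(p,B)$, and exhausts her budget.

Write $r_j=p_jx_j$ for her payment to $j$. Her budget multiplier $\mu>0$ satisfies

$$f_j'(x_j)\le\mu p_j\ \text{ with equality if }x_j>0,\qquad H_j(x_j)=\mu r_j. \tag{3}$$

Here $f_j'(0)$ is the right limit and $H_j(0)=0$. Providers maximize revenue $R_j(p)=\mathbb E r_j$, so $\sum_jR_j(p)=\bar B$. Serving costs are zero unless stated otherwise. In a mixed equilibrium, providers randomize independently and buyers observe the realized prices.

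Suppose all budgets equal $b$. Theorem 1 of Anonymous (2026) states that the pure equilibria are exactly the vectors

$$p_j^b=\frac{s_jb}{z_j},\qquad s_j=\frac{M_j}{\sum_hM_h}, \tag{4}$$

where each $z_j$ is any maximizer of $H_j$. At these prices the buyer purchases $z$.

**Deviation Gains.** Define

$$g_j(p)=\frac{\sup_{q>0}R_j(q,p_{-j})-R_j(p)}{\bar B},\qquad \mathrm{Gap}(p)=\max_jg_j(p),\qquad \mathrm{Tot}(p)=\sum_jg_j(p).$$

Anonymous (2026) uses Gap to certify computed prices. We call $\Delta=\inf_p\mathrm{Tot}(p)$ the *instability* of the market. A price vector is a *$\beta$-approximate equilibrium* if $R_j(q,p_{-j})\le\beta R_j(p)$ for all $j$ and $q$. Such a vector has $\mathrm{Tot}(p)\le\beta-1$.

**Budget Dispersion.** The expectation in (1) is continuous in $b$ and tends to $\bar B$ as $b\to0$ or $b\to\infty$. It is smaller than $\bar B$ whenever $\mathbb P(B>b/2)>0$. The minimum is therefore attained, $0\le\rho<1$, and $\rho=0$ exactly when $B$ is constant. Checking the cases $B\le b/2$, $b/2\le B\le b$, and $B\ge b$ gives the identity

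$$\min\{B,|B-b|\}=B-2\min\{b/2,\,(B-b/2)_+\}. \tag{5}$$

## 3 Equilibrium Analysis

### 3.1 Worst-Case Instability

**Theorem 1 (Instability bounds).** *Fix a budget distribution with finite mean and a number of providers $m\ge2$.*

*(a) If $b$ attains the minimum in (1), then $\mathrm{Tot}(p^b)\le(m-1)\rho$ in every market.*

*(b) For every $\varepsilon\in(0,1)$, there is a market with solvable latent-rate curves and $f_1=f_2$ such that, at every price vector, each of providers 1 and 2 has a deviation earning at least $(1+\rho-\varepsilon)\bar B/2$. Hence $\Delta\ge\rho-\varepsilon$. The same bounds hold for profits under all sufficiently small nonnegative unit serving costs.*

*In particular, the supremum of $\Delta$ over two-provider markets is exactly $\rho$.*

*Proof of (a).* Let $\mu^b=\sum_hM_h/b$, so that $f_h'(z_h)=\mu^bp_h^b$ for all $h$. Suppose provider $j$ deviates from $p^b$, and consider a buyer with budget $B$ and multiplier $\mu$.

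If $\mu\ge\mu^b$, then (3) gives $r_j\le M_j/\mu^b=s_jb$. If $\mu<\mu^b$, then she buys more than $z_h$ from every $h\ne j$, so $r_j\le B-(1-s_j)b$. In both cases,

$$r_j\le\min\{B,s_jb\}+(B-b)_+. \tag{6}$$

Sum the right-hand side over $j$ and subtract her current total payment $B$. The result is at most

$$\min\{mB,b\}+m(B-b)_+-B.$$

This equals $(m-1)(B-b)$ for $B\ge b$ and $\min\{(m-1)B,\,b-B\}$ for $B\le b$. Both are at most $(m-1)\min\{B,|B-b|\}$. Taking expectations proves (a). □

Section 3.2 proves (b). The representative budget in (a) does not depend on the models. Nevertheless, with two providers, no search over prices has a better worst-case guarantee.

For two identical providers, choosing $z_1=z_2$ splits both revenue and deviation gains equally at $p^b$. Among such markets, Theorem 1 therefore shows that the best guarantee on Gap is exactly $\rho/2$. The best approximation factor is exactly $1+\rho$.

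### 3.2 Two-Step Curves and Undercutting

The lower bound makes (6) nearly tight at all prices simultaneously. We use a curve whose marginal capability is almost constant on a short interval, and almost constant at a much lower level on a long interval. A provider that undercuts slightly sells its first interval before its rival does. It also collects whatever remains after both first intervals are sold.

Fix $L>2$, $\delta\in(0,1)$, and $N\ge2$. Let $W$ take the values $1,\delta,0$ with probabilities proportional to

$$1,\qquad e^{-N(1-\delta)},\qquad e^{-N(1-\delta+\delta L)}.$$

Let $G\sim\mathrm{Gamma}(2,1)$ be independent of $W$. Let $f$ be the capability function of $\Lambda=NW+G$, and put $u=f'/N$. Every task is solvable, and the expected solution time is at most $\mathbb E[1/G]=1$.

**Lemma 2 (Two-step curve).** *The function $u$ is strictly decreasing and at most 2. As $N\to\infty$, it converges pointwise to 1 on $(0,1)$ and to $\delta$ on $(1,L)$. For all large $N$, the curve $f$ is admissible and $xu(x)\le3\delta L$ for every $x\ge2$.*

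Appendix A proves the lemma.

*Proof of Theorem 1(b).* Rescale money so that $\bar B=1$, and put $\theta=\varepsilon/8$. Choose $D\ge1$ with $\mathbb E[B\mathbf 1\{B>D\}]\le\theta$. Set

$$L=\frac{8D}\theta,\qquad\delta=\frac\theta{12LD},\qquad\eta=\frac\theta{16D}.$$

Take $N$ large enough for the last statement of Lemma 2 and for

$$u(1/2)>1/2,\qquad(1-\eta)u(\eta)<u(1-\eta),\qquad(1-\eta)u(1+\eta)<u(L/2). \tag{7}$$

Providers 1 and 2 both use this curve. Let $\{i,k\}=\{1,2\}$, and suppose $i$ posts the price $p$. We claim that $k$ has a price $q\in[\theta/4,8D]$ at which every buyer with $B\le D$ pays

$$r_i\le\min\{p,(B-p)_+\}+\theta, \tag{8}$$

whatever the remaining providers offer. Write $\nu=\mu/N$.

*Extreme prices.* If $p\le\theta/2$ or $p\ge8D$, take $q=2D$. Then $x_k\le1/2$, so (3) and (7) give $\nu>1/(4D)$. If $p\ge8D$, then $\nu p>2$, which forces $x_i=0$. If $p\le\theta/2$ and $x_i\le2$, then $r_i\le\theta$. If $x_i>2$, then

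$$r_i=\frac{x_iu(x_i)}\nu\le12\delta LD=\theta.$$

*Intermediate prices.* If $\theta/2<p<8D$, take $q=(1-\eta)p$. Whenever $x_i>0$, condition (3) gives $u(x_k)\le(1-\eta)u(x_i)$. By (7),

$$x_i\ge\eta\ \Longrightarrow\ x_k>1-\eta,\qquad\qquad x_i\ge1+\eta\ \Longrightarrow\ x_k>L/2.$$

The second purchase is unaffordable, because $qL/2>2(1-\eta)D>D$. Thus either $r_i<\eta p$, or

$$r_i\le\min\{(1+\eta)p,\ B-(1-\eta)^2p\}\le\min\{p,B-p\}+2\eta p.$$

Since $2\eta p\le\theta$, this proves (8).

For these buyers, in both cases, $x_k\le4D/\theta$ and hence $\mu\ge\mu_0:=f'(4D/\theta)/(8D)$. Give providers $3,\dots,m$ curves from (2) with peaks at most $\theta\mu_0/m$. By (3), they together receive at most $\theta$ from each such buyer.

Applying (5) with $b=2p$ gives $\mathbb E\min\{p,(B-p)_+\}\le(1-\rho)/2$. The deviation therefore earns

$$R_k\ge(1-\theta)-\frac{1-\rho}2-2\theta=\frac{1+\rho}2-3\theta.$$

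It sells at most $1/q\le4/\theta$ units in total. A unit cost of at most $\theta^2/4$ thus leaves a profit of at least $(1+\rho)/2-4\theta=(1+\rho-\varepsilon)/2$. The current profits of providers 1 and 2 sum to at most 1, so their gains sum to at least $\rho-\varepsilon$. □

### 3.3 Budget Levels and Budget Ranges

Theorem 1 reduces worst-case questions about two-provider markets to maximizing $\rho$.

**Corollary 3 (Sharp constants).** *Consider markets with two providers.*

*(a) With at most $n$ distinct budgets, the supremum of $\Delta$ is $1-1/n$.*

*(b) With budgets in $[1,D]$, where $D>1$ and $k=\lceil\log_2D\rceil$, the supremum of $\Delta$ is*

$$1-\frac1{k/2+D/2^k}.$$

*(c) Every market has a 2-approximate equilibrium with $\mathrm{Gap}\le1/2$. Neither constant can be lowered.*

The proof is in Appendix B. For scale, Anonymous (2026) accepts prices with $\mathrm{Gap}\le0.01$ and tests budgets over a sixteenfold range, one at a time. If budgets in that range are present together, the worst-case instability is $2/3$. In some such markets, every price pair has Gap at least $1/3-\varepsilon$. Even two equally common budgets of 1 and 1.05 give $\rho=1/41$, enough to make the threshold 0.01 unattainable in some market.

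### 3.4 Scaling-Curve Shape and Instability

The two-step curve has a second, lower peak in $H$. We next determine the worst case without such peaks. The following observation isolates the multiplier comparison used in Theorem 1 of Anonymous (2026).

**Lemma 4 (Direction of a gain).** *Suppose a unilateral price change by provider $j$ strictly raises a buyer's payment to $j$. Then it strictly raises $H_j(x_j)$, and $x_j$ moves strictly opposite to the price.*

*Proof.* Use tildes for values after the change. Some competitor $h$ sells less, so

$$\tilde\mu p_h\ge f_h'(\tilde x_h)>f_h'(x_h)=\mu p_h.$$

Thus $\tilde\mu>\mu$ and $H_j(\tilde x_j)=\tilde\mu\tilde r_j>\mu r_j=H_j(x_j)$. If the price fell, the higher payment implies $\tilde x_j>x_j$. If it rose, then $f_j'(\tilde x_j)=\tilde\mu\tilde p_j>\mu p_j\ge f_j'(x_j)$, so $\tilde x_j<x_j$. □

**Theorem 5 (Single-peaked curves).** *Let $m=2$, with $M_1\ge M_2$ and $H_1$ single-peaked. Then $\Delta\le1/2$ for every budget distribution with finite mean. For every $\varepsilon>0$, some such market with both curves in (2) and two budget levels has $\Delta\ge1/2-\varepsilon$.*

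*Proof.* Choose $t>0$ with

$$\mathbb E\min\{B,t\}=\mathbb E(B-t)_+=\bar B/2,$$

and set $p_1=t/z_1$. Fix any $p_2$, and consider a buyer whose payment rises when provider 1 deviates.

If the deviation raises the price, Lemma 4 and single-peakedness imply that she originally bought $x_1>z_1$. She already paid more than $t$, so her payment rises by at most $(B-t)_+$.

If the deviation lowers the price, she originally bought $x_1<z_1$. Then $\mu>f_1'(z_1)/p_1=M_1/t$, so $r_2\le M_2/\mu<t$. Her payment to provider 1 rises by at most $r_2\le\min\{B,t\}$.

Hence $g_1(p_1,p_2)\le1/2$ for every $p_2$. Choosing $p_2$ so that $g_2$ is arbitrarily small proves $\Delta\le1/2$.

For the lower bound, let $\eta\in(0,1/8)$ and take

$$f_1=f_{1,\eta^2,1},\qquad f_2(x)=\eta f_1(x/\eta)=f_{\eta,\eta^3,\eta}(x).$$

Let the budgets be 1 and $\eta^{-5}$, with each group holding half of the money. By matching any price $p_2$, provider 1 makes every buyer choose $x_2=\eta x_1$. It then earns $\bar B/(1+\eta)$.

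Provider 2 can target a budget $b$ by posting $b/\eta$. A buyer with that budget has $x_2\le\eta$, so $\mu\ge H_2(\eta)/b\ge\eta/(4b)$. Since $H_1(x)\le\min\{x,1/x\}+\eta^2$, she pays

$$r_1\le\frac{4b}\eta\big(\min\{x_1,1/x_1\}+\eta^2\big).$$

If $p_1\ge\eta^{-2}$, target $b=1$, for which $x_1\le\eta^2$. Otherwise target $b=\eta^{-5}$, for which either $r_1\le\eta b$ or $x_1\ge\eta^{-2}$. In every case $r_1\le8\eta b$, so provider 2 earns at least $(1-8\eta)\bar B/2$. At every price pair,

$$\mathrm{Tot}(p)\ge\frac1{1+\eta}+\frac{1-8\eta}2-1\ge\frac12-5\eta.\qquad\square$$

With a common budget, every market in family (2) has a unique pure equilibrium. With two budgets, no approximation factor below $3/2$ holds throughout the family.

## 4 Budget Increases and Equilibrium Accuracy

Allowing providers to randomize does not restore the common-budget prediction of accuracy.

**Theorem 6 (Budget-mediated reversal).** *Let $B$ be nonconstant and supported in $[1,D]$, and let $\varepsilon>0$. There is a market with two providers sharing one solvable latent-rate curve such that:*

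*(a) With any common budget, a pure equilibrium exists. In every mixed equilibrium, every buyer's accuracy exceeds $1-\varepsilon$ with probability one.*

*(b) With budgets distributed as $B$, a mixed equilibrium exists. In every mixed equilibrium, every buyer's accuracy is below $\varepsilon$ with probability one.*

Starting from the common budget 1, no buyer loses money and some gain it. All of them lose accuracy, including those whose budgets grew.

The construction gives $H$ a broad plateau and a slightly higher, narrow peak at much larger computation. With a common budget, a provider places every buyer on the peak. With unequal budgets this is impossible, while the plateau can hold everyone.

For large $T$, put $\tau=e^T$ and

$$\varphi_T(x)=\log(1+x)-\frac12\log\Big(1+\frac xT\Big)+\frac{2x}{\tau+x},\qquad f_1=f_2=\frac{\varphi_T}{\sqrt T}. \tag{9}$$

Let $\sigma_T(p,q)$ be the revenue share of price $p$ against price $q$ when budgets are distributed as $B$. Symmetry gives $\sigma_T(p,q)+\sigma_T(q,p)=1$. Along any sequence $T\to\infty$, call prices $q_T$ *central* if $q_T\to0$ and $Tq_T\to\infty$.

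**Lemma 7 (Peak and plateau).** *For large $T$, (9) is an admissible solvable latent-rate curve, and any maximizers $z_T$ of $H$ satisfy $z_T/\tau\to1$. For $B$ as in Theorem 6, central prices $q_T$, and arbitrary prices $p_T$:*

*(i) $\limsup\sigma_T(p_T,q_T)\le1/2$.*

*(ii) If $\sigma_T(p_T,q_T)\to1/2$, then $p_T$ has a central subsequence.*

Appendix C proves the lemma.

*Proof of Theorem 6.* In a symmetric constant-sum game, either provider can earn half of the revenue by copying the other's strategy. In equilibrium both therefore earn exactly half. Each equilibrium strategy then earns at least half against every available price.

For (a), let the common budget be $b$ and let $z$ maximize $H$. Equation (4) gives a pure equilibrium. By (6), no price earns more than half against $b/(2z)$. Almost every price in an equilibrium strategy must therefore earn exactly half against it.

Against such a price, the provider posting $b/(2z)$ sells $z$. The two payments are equal, so (3) shows that the other quantity $z'$ also maximizes $H$. The price in question is thus $b/(2z')$. Realized equilibrium prices almost surely have the form (4), and both purchased quantities are maximizers. Since $\varphi_T(x)\ge\frac12\log(1+x)$, total capability is at least $(1-o(1))\sqrt T$. Accuracy tends to one.

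For (b), put $q_T^\circ=T^{-1/2}$, which is central. We first prove the following claim for all large $T$.

*If a mixed strategy earns at least half against $q_T^\circ$, then every price outside $[1/T,1]$ earns strictly less than half against that strategy.*

Suppose the claim fails along a sequence $T\to\infty$. There are then random prices $Q_T$ and prices $p_T\notin[1/T,1]$ with

$$\mathbb E\,\sigma_T(Q_T,q_T^\circ)\ge\tfrac12,\qquad\mathbb E\,\sigma_T(p_T,Q_T)\ge\tfrac12.$$

By (i), $\sup_p\sigma_T(p,q_T^\circ)\le1/2+o(1)$. The first inequality therefore forces $\sigma_T(Q_T,q_T^\circ)\to1/2$ in probability. Shares are bounded, so discarding an event of vanishing probability changes the second expectation by $o(1)$. We can thus select realizations $q_T$ with

$$\sigma_T(q_T,q_T^\circ)\to\tfrac12,\qquad\sigma_T(p_T,q_T)\ge\tfrac12-o(1).$$

By (ii), $q_T$ is central along a subsequence. Along it, (i) gives $\sigma_T(p_T,q_T)\to1/2$, and (ii) gives a central subsequence of $p_T$. Central prices eventually lie in $[1/T,1]$. This contradiction proves the claim.

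Now restrict both providers to $[1/T,1]$. A game with compact metric strategy sets and continuous payoffs has a mixed equilibrium (Glicksberg, 1952). Its strategies earn at least half against $q_T^\circ$, which lies in the interval. By the claim, it is also an equilibrium of the unrestricted game.

The claim applies equally to the strategies in any unrestricted equilibrium. Prices outside $[1/T,1]$ are strictly suboptimal there and have probability zero. Every buyer therefore purchases at most $DT$ from each provider. Her total capability is at most

$$\frac{2\log(1+DT)+4}{\sqrt T}\longrightarrow0.$$

Taking $T$ large proves both parts. □

A simple shape condition prevents a loss for all buyers in pure equilibria.

**Proposition 8 (Protection of the richest buyer).** *Suppose each $H_j$ is strictly increasing on $(0,z_j]$ and there are finitely many budget levels. At every pure equilibrium, a buyer with the largest budget purchases at least $z_j$ from each provider $j$.*

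Her accuracy is then at least that of the common-budget allocation $z$. The proof is in Appendix D.

## 5 Related Work

**Inference Pricing.** The game, the characterization (4), and the family (2) are due to Anonymous (2026). Our bound (6) extends the multiplier argument behind that paper's Proposition 4 to buyers whose budgets differ from the one used to set prices. Artola Velasco et al. (2026) study providers who choose test-time computation. Huang et al. (2026) allow unequal budgets and obtain a unique price equilibrium under logit demand, where spending shares do not depend on the budget. With repeated sampling, shares generally do depend on it, and this dependence drives our results.

**Price Competition with Budgets.** The undercutting argument in Section 3.2 goes back to Edgeworth (1897), and Osborne and Pitchik (1986) characterize equilibria of the capacity-constrained duopoly. Hviid (1991) shows that uncertain demand can eliminate its pure equilibria. Our two-step curve produces similar incentives through task difficulty alone. Babaioff et al. (2015) bound welfare when prices do not settle, and Borodin et al. (2015) study sellers facing one budgeted buyer.

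The closest quantitative work is by Chaudhury et al. (2026a) on data markets. They rule out 1.363-approximate equilibria using buyers who differ in both budgets and values. They also show that exact equilibria in convex tariffs can fail when only budgets differ. Their buyers have capped linear utilities and may leave money unspent, so the constants do not transfer between the two games. Our bounds use budget differences alone and, for two providers, match for every distribution. Chaudhury et al. (2026b) study whether anticipating rivals' responses restores stability in budget-constrained pricing games.

**Competition and Welfare Reversals.** Better models can lower equilibrium accuracy (Jagadeesan et al., 2023; Anonymous, 2026). Income distributions are also known to affect prices under imperfect competition (Gabszewicz and Thisse, 1979; Kichko and Picard, 2023). Theorem 6 holds the models fixed and shows that an arbitrarily small budget increase can cost every buyer almost all of her accuracy.

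## 6 Discussion and Conclusion

A common budget is necessary for two conclusions of the single-buyer theory to hold across all admissible curves. Every nonconstant distribution with finite mean removes pure equilibria from some market. If it is also bounded away from zero and infinity, it overturns the accuracy prediction in some market. With two providers, the single-buyer prices retain a precise guarantee: for the right representative budget, their total deviation gain is at most $\rho$, and no pricing rule has a better worst case.

These are worst-case results and make no claim about measured scaling curves. The two-step curves have sharp transitions and large capabilities. The reversal uses a nearly tied peak and plateau separated by a very large range of computation. For three or more providers, we locate the worst-case instability only between $\rho$ and $(m-1)\rho$. Its exact value remains open, as does the sharp bound for single-peaked curves at a fixed budget distribution.

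## A Proof of Lemma 2

Differentiating the Laplace transform of $NW+G$ gives

$$u(x)=w(x)+\frac2{N(1+x)},\qquad w(x)=\frac{e^{-Nx}+\delta e^{-N(1-\delta+\delta x)}}{e^{-Nx}+e^{-N(1-\delta+\delta x)}+e^{-N(1-\delta+\delta L)}}.$$

Here $w(x)\in(0,1)$ is the mean of $W$ after reweighting by $e^{-NWx}$. Its derivative is $-N$ times the corresponding variance. Thus $u>0$, $u'<0$, and $u\le2$.

For $x<1$, the first term of the denominator dominates as $N\to\infty$. For $1<x<L$, the second dominates. This gives the two limits.

On $[2,2L]$, we have $xu(x)\le2Lu(2)\to2\delta L$. For $x\ge2L$, the numerator of $w$ is at most $2e^{-N(1-\delta+\delta x)}$. Keeping only the last term of the denominator gives

$$w(x)\le2e^{-N\delta(x-L)}\le2e^{-N\delta x/2},\qquad xu(x)\le\frac{4}{eN\delta}+\frac2N.$$

Hence $xu(x)\le3\delta L$ on $[2,\infty)$ for large $N$.

For fixed $N$, the bound on $w$ also gives $f'(x)\to0$ and $H(x)\to2$ as $x\to\infty$. Moreover, $H(0+)=0$, and $H(1/2)=Nu(1/2)/2>2$ for large $N$. The maximum of $H$ is therefore attained. □

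## B Proof of Corollary 3

Define

$$S(b)=2\,\mathbb E\min\{b/2,(B-b/2)_+\}=2\int_{b/2}^b\mathbb P(B>t)\,dt,\qquad S^*=\max_{b>0}S(b).$$

By (5), $\rho=1-S^*/\bar B$.

**Number of Budgets.** Some budget level $b$ holds at least $1/n$ of the money. For that level, $S(b)\ge b\,\mathbb P(B=b)\ge\bar B/n$. Thus $\rho\le1-1/n$.

Conversely, let the levels $Q,Q^2,\dots,Q^n$ each hold $1/n$ of the money, and fix $b$. Levels at most $b/2$ contribute nothing to $S(b)$. The lowest level above $b/2$, if there is one, contributes at most its own money. Each buyer at a higher level contributes at most $b<2B/Q$. Hence $S^*/\bar B\le1/n+2/Q$. Letting $Q\to\infty$ proves (a).

**Range of Budgets.** If $B\in[1,D]$, then $S^*\ge S(1)=1$. Splitting $[0,D]$ at the points $D/2^i$ gives

$$\bar B=\int_0^D\mathbb P(B>t)\,dt\le\frac D{2^k}+\frac12\sum_{i=0}^{k-1}S(D/2^i)\le\Big(\frac D{2^k}+\frac k2\Big)S^*.$$

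For equality, take the truncated St. Petersburg distribution $B=\min\{2^J,D\}$, where $\mathbb P(J=i)=2^{-i-1}$ for $i\ge0$. The function $A(t)=\mathbb P(2^J>t)$ equals 1 on $[0,1)$ and satisfies $A(t/2)=2A(t)$ for $t\ge1$. Therefore $2\int_{b/2}^bA(t)\,dt=\min\{b,1\}$. Truncation cannot increase this integral, so $S^*=1$. Finally,

$$\bar B=1+\frac{k-1}2+\frac{D-2^{k-1}}{2^k}=\frac k2+\frac D{2^k}.$$

This proves (b).

**Unrestricted Budgets.** Fix $p_2$ and let $p_1\to\infty$. For each buyer, $x_1\to0$, and concavity gives $H_1(x_1)\le f_1(x_1)\to0$. Her multiplier stays at least $f_2'(B/p_2)/p_2>0$, so $r_1\to0$. Dominated convergence gives $R_1\to0$. The same argument applies to provider 2.

By continuity, some price pair has $R_1=R_2=\bar B/2$. No deviation earns more than $\bar B$, so this pair is a 2-approximate equilibrium with $\mathrm{Gap}\le1/2$. By (a), $\Delta$ can approach 1. Since $\mathrm{Gap}(p)\ge\Delta/2$ for all $p$, and a $\beta$-approximate equilibrium requires $\beta\ge1+\Delta$, both constants are sharp. □

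## C Proof of Lemma 7

### C.1 Latent-Rate Representation

Direct integration gives

$$\varphi_T(x)=\int_0^\infty(1-e^{-xt})\left[\frac{e^{-t}-\frac12e^{-Tt}}t+2\tau e^{-\tau t}\right]dt.$$

For $T\ge1$, the bracket is positive and integrable against $\min\{1,t\}$. For any density $\ell$ with these properties, $\exp(-\int(1-e^{-xt})\ell(t)\,dt)$ is the Laplace transform of a nonnegative random variable (Schilling et al., 2012, Chapter 5). Thus $\varphi_T/\sqrt T$ is a latent-rate curve.

The representation also gives $\varphi_T'>0$, $\varphi_T''<0$, and $\varphi_T'(x)\to0$. Since $\varphi_T(x)\to\infty$, the rate has no atom at zero.

### C.2 The Peak and the Plateau

The common factor $T^{-1/2}$ does not affect demand, so we drop it and write

$$h_T(x)=x\varphi_T'(x)=\frac x{1+x}-\frac x{2(T+x)}+\frac{2\tau x}{(\tau+x)^2}.$$

With errors uniform in $x$ as $T\to\infty$,

$$h_T(x)=\begin{cases}1-\dfrac1{1+x}-\dfrac x{2(T+x)}+o(1),&x\le T^2,\\[8pt]1-\dfrac12\Big(\dfrac{x-\tau}{x+\tau}\Big)^2+o(1),&x\ge T^2.\end{cases} \tag{10}$$

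In particular, $\sup h_T\to1$. Say that quantities $x_T$ lie *on the plateau* if $x_T\to\infty$ and $x_T/T\to0$. They lie *on the peak* if $x_T/\tau\to1$. By (10), either condition implies $h_T(x_T)\to1$. Conversely, if $h_T(x_T)\to1$, then a subsequence satisfies one of the two conditions.

For large $T$ and $x\le T^2$,

$$h_T(x)\le1-\frac1{1+T^2}+\frac{2T^2}\tau<1<1-\frac1{1+\tau}+\frac T{2(T+\tau)}=h_T(\tau).$$

Also $h_T(x)\to1/2$ as $x\to\infty$. The maximum is therefore attained, and every maximizer exceeds $T^2$. By (10), maximizers lie on the peak.

### C.3 Revenue against a Central Price

Let provider 1 post $p_T$ and provider 2 post the central price $q_T$. Fix $a\in(0,1/2)$, and put $y=aB/q_T$. By (10), $h_T(y)\to1$ uniformly over $B\in[1,D]$.

Suppose a buyer pays $r_2\le aB$. Then $x_2\le y$, so

$$\mu\ge\frac{\varphi_T'(y)}{q_T}=\frac{h_T(y)}{aB},\qquad r_1\le\frac{\sup h_T}\mu\le(1+o(1))aB.$$

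For large $T$, this contradicts $r_1+r_2=B$. Since $a<1/2$ was arbitrary,

$$r_1\le\big(\tfrac12+o(1)\big)B\qquad\text{uniformly in }B\in[1,D]\text{ and }p_T. \tag{11}$$

This proves (i).

Now suppose $\sigma_T(p_T,q_T)\to1/2$. Together with (11), this gives $\mathbb E|r_1-B/2|\to0$. Along a subsequence, $r_1\to B/2$ almost surely. Because $B$ is nonconstant, this convergence holds at two distinct budgets $B_1$ and $B_2$.

For both buyers, $x_2=r_2/q_T$ lies on the plateau. Condition (3) then gives

$$h_T(x_1)=h_T(x_2)\,\frac{r_1}{r_2}\longrightarrow1.$$

After passing to a further subsequence, each buyer's $x_1$ lies on the plateau or on the peak. The two buyers face the same price, so the ratio of these quantities tends to $B_1/B_2\ne1$. They cannot both lie on the peak. For a buyer on the plateau, $p_T=r_1/x_1$ satisfies $p_T\to0$ and $Tp_T\to\infty$. This proves (ii). □

## D Proof of Proposition 8

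By (3), each quantity is nonincreasing in $\mu$ at fixed prices, and strictly decreasing where it is positive. Each quantity is therefore nondecreasing in the budget. Every provider has positive equilibrium revenue, since a sufficiently low price attracts positive demand. Hence the richest buyer purchases from every provider.

Suppose she buys less than $z_j$ from provider $j$. Then all buyers do, and by continuity this remains true after a sufficiently small price cut by $j$.

No buyer's payment to $j$ falls after the cut. Otherwise, Lemma 4 applied to the reverse change would give a smaller quantity with a larger value of $H_j$, which is impossible below $z_j$.

Suppose the richest buyer's payment to $j$ were unchanged. Her positive spending on competitors would be unchanged, and so would her multiplier. By (3), $H_j(x_j)$ would be unchanged too. But the same positive payment at a lower price buys strictly more, and $H_j$ is strictly increasing below $z_j$. Her payment must therefore rise. The price cut is profitable, contradicting equilibrium. □
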